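# The Noise Floor of the Canonical Diffusion beyond the Isotropic Gaussian Null

Claude

*Autonomous unpublished manuscript*

## Abstract

The noise floor of a lagged autocovariance, the level its top eigenvalue reaches through sampling error, decides which slow directions of a density can be trusted. Tolkowsky, Meidler and Zuk found the limiting spectrum of this matrix for an isotropic Gaussian density and independent lag pairs. We extend their theorem to non-Gaussian, anisotropic densities and to overlapping pairs from trajectories of fixed length. The density needs a spectral gap, a nondegenerate covariance and a one-sided curvature bound. We prove a local law, exclude outliers, and locate the top eigenvalue within $N^{-1/2+\varepsilon}$ of an edge given by a variational formula. Its fluctuations are Tracy–Widom for independent pairs at any regular edge, and for overlapping pairs when the autocovariance is isotropic. Two consequences follow: (i) the Gaussian has the strictly lowest noise floor among isotropic densities in this class, and (ii) a planted slow direction is recovered exactly above an explicit threshold.

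## 1 Introduction

A slow direction of a diffusion appears as a large eigenvalue of its lagged autocovariance. When the dimension $d$ is comparable to the number $N$ of trajectories, sampling error also produces large eigenvalues. The Dominant Autocorrelation (DA) method of Tolkowsky, Meidler and Zuk [1] separates the two using their Theorem 2. For an isotropic Gaussian density and independent lag pairs, that theorem gives the weak limit of the eigenvalue distribution, a free difference of two Marchenko–Pastur laws. A weak limit does not control the largest eigenvalue, however, and the proof rests on a Wishart decomposition that needs Gaussian data. Anisotropic nulls, overlapping pairs, non-Gaussian universality, edge fluctuations and a detection threshold are all left open in [1].

We address these five questions with one deterministic equation, which depends on the density only through its population autocovariances. **Theorem 1** shows that it describes the empirical spectrum down to any scale containing $N^\varepsilon$ eigenvalues. The theorem also gives the location of the top eigenvalue and, in two families of cases, its Tracy–Widom limit. The coordinates may be dependent, and the autocovariances at different lags need not commute.

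For DA, **Corollary 1** shows that the Gaussian floor is too low for every other isotropic density in our class, and supplies a valid replacement. **Corollary 2** gives the detection threshold for a slow direction and the limiting overlap of the leading DA direction with it.

## 2 Related Work

**Prior limit laws for lagged covariances.** Differences of Wishart matrices and sample cross-covariances are treated in [2, 3]. Symmetrized autocovariances of linear time series are treated in [4, 5], and their extreme eigenvalues for white noise in [6]. Fan and Johnstone [7], extending Lee and Schnelli [8], prove the Tracy–Widom law for $\Xi^\top\mathsf T\Xi$ with indefinite $\mathsf T$. This covers isotropic Gaussian densities, and we use it as an input. First-order results on spectral supports and outliers are known for general linear and Gaussian models [9, 10]. In these models the data are linear in independent variables, which fails for trajectories of a non-Gaussian diffusion.

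**Prior results for dependent coordinates.** The closest work concerns sample covariance matrices under concentration of quadratic forms. Local laws are proved in [11, 12] and Tracy–Widom limits in [13–15]. There each sample contributes a positive rank-one matrix. Here each trajectory contributes an indefinite matrix built from several dependent vectors. Its spectral equation does not reduce to the Marchenko–Pastur equation, and parts (i) and (ii) of Theorem 1 assume no regularity of its solution.

**Borrowed techniques.** Our local law uses the method of characteristics [12, 16]. We add samples one at a time, as in the barrier argument of [17]; a related resampling flow appears in [14]. The stability estimate is a form of the hyperbolic contraction behind [18], and the edge formula is an analogue of Lehner's [19]. The test function that excludes outliers comes from [20]. At the edge we use the smoothing of [21], the sample replacement of [22], and a conditioning step like that for $F$ matrices in [23]. Appell polynomials are linked to Poincaré inequalities in [25].

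## 3 Problem setup and the canonical diffusion

Let $f$ be a smooth positive density on $\mathbb R^d$ with covariance $\Sigma$. By the similarity invariance shown in [1], we may take mean zero and $\operatorname{tr}\Sigma=d$. The canonical diffusion is then the stationary solution of
$$dX_t=\tfrac12\nabla\log f(X_t)\,dt+dW_t .$$
Its autocovariance $C(t)=\mathbb E X_tX_0^\top$ is symmetric, and we set $\rho(t)=\operatorname{tr}C(t)/d$. The spectral gap $\mu_2$ is the best constant in $\mu_2\operatorname{Var}_f\varphi\le\frac12\mathbb E_f|\nabla\varphi|^2$.

**Assumption 1.** For a fixed $\kappa$, with $\gamma=d/N$,
$$\kappa^{-1}\le\gamma\le\kappa,\qquad \Sigma\succeq\kappa^{-1}I,\qquad \mu_2\ge\kappa^{-1},\qquad \nabla^2\log f\preceq\kappa I .$$

Well-conditioned Gaussians qualify. So do products of copies of a fixed smooth log-concave density, or of a fixed Gaussian mixture with common component covariance. The recent preprints [24, 25] prove the Kannan–Lovász–Simonovits bound $\operatorname{Var}_f\varphi\le C_{\rm KLS}\|\Sigma\|\,\mathbb E_f|\nabla\varphi|^2$ for log-concave $f$, with $C_{\rm KLS}$ universal. With it, every smooth, positive, well-conditioned log-concave density qualifies. Our proofs do not use that bound.

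**The estimator.** Fix $h>0$ and integers $1\le\ell\le T$, and put $\tau=\ell h$, $k=T+1$. Let $Y_1,\dots,Y_N$ be independent copies of $Y=(X_0,X_h,\dots,X_{Th})\in\mathbb R^{d\times k}$. The symmetrized trajectory-averaged autocovariance is
$$S=\frac1N\sum_{n=1}^NY_nKY_n^\top,\qquad K_{ij}=\frac{\mathbf 1\{|i-j|=\ell\}}{2(k-\ell)} .$$
The case $T=1$ is the independent-pair estimator of [1, Theorem 2]. Write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $S$ and $v_1$ for a leading unit eigenvector.

**Notation.** The relations $\lesssim$ and $\asymp$ hide constants independent of $N$, and use the positive semidefinite order for matrices. An event holds *with high probability* if it fails with probability $O(N^{-D})$ for every $D$. We write $U\prec V$ if $|U|\le N^\varepsilon V$ with high probability for each $\varepsilon>0$, uniformly in deterministic parameters. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Also $\operatorname{Re}A=(A+A^*)/2$ and $\operatorname{Im}A=(A-A^*)/2i$.

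**Lemma 1 (Concentration of trajectories).** *Under Assumption 1, for all smooth $F:\mathbb R^{d\times k}\to\mathbb R$,*
$$\operatorname{Var}F(Y)\lesssim\mathbb E|\nabla F(Y)|^2,\qquad \operatorname{Cov}(\operatorname{vec}Y)\asymp I .\tag{H}$$
*(Proof: Appendix A.1.)*

## 4 Limit spectrum: bulk, edge and fluctuations

For a $d\times d$ matrix $A$ and $k\times k$ matrices $B,g$, define
$$\Gamma(A)=\tfrac1N\mathbb E\,Y^\top AY,\qquad \Lambda(B)=\mathbb E\,YBY^\top,\qquad \mathfrak b(g)=-K(I+gK)^{-1}.$$
Both $\Gamma$ and $\Lambda$ depend on $f$ only through $C(0),C(h),\dots,C(Th)$. On the upper half-plane $\mathbb C^+$, the equation
$$M(z)=-\bigl(z+\Lambda(\mathfrak b(\Gamma(M(z))))\bigr)^{-1}\tag{1}$$
has a unique holomorphic solution with $\operatorname{Im}M\succ0$ (Appendix A.3). There is a compactly supported probability measure $\mu$ with $d^{-1}\operatorname{tr}M(z)=\int(x-z)^{-1}d\mu(x)$. Put $\lambda_+=\max\operatorname{supp}\mu$. For $z=E+i\eta$, put
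$$\mathcal N(z)=\eta\operatorname{Im}\operatorname{tr}M(z)=d\int\frac{\eta^2\,d\mu(x)}{(x-E)^2+\eta^2},$$
a smoothed count of the eigenvalues predicted within $\eta$ of $E$.

**Theorem 1 (Spectrum of the lagged autocovariance).** *Let Assumption 1 hold, fix $\varepsilon>0$, and let $G(z)=(S-z)^{-1}$.*

*(i) **Local law.** If $\mathcal N(z)\ge N^\varepsilon$, then for deterministic $x\in\mathbb C^d$ and $\|A\|\le1$,*
$$\operatorname{tr}A(G-M)\prec\frac1\eta,\qquad x^*(G-M)x\prec\frac{x^*(\operatorname{Im}M)x}{\sqrt{\mathcal N}} .\tag{2}$$
*In particular, the empirical spectral distribution of $S$ minus $\mu$ tends weakly to zero almost surely.*

*(ii) **Support and edge.** We have $\max_j\operatorname{dist}(\lambda_j,\operatorname{supp}\mu)\prec N^{-1/2}$ and $|\lambda_1-\lambda_+|\prec N^{-1/2}$. Moreover,*
$$\lambda_+=\inf\Bigl\{\lambda_{\max}\Bigl(P^{-1}+\Lambda\bigl(K(I-\Gamma(P)K)^{-1}\bigr)\Bigr):\ P\succ0,\ \Gamma(P)^{-1}\succ K\Bigr\}.\tag{3}$$

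*(iii) **Fluctuations.** Suppose that either*

- *(a) $T=1$ and the edge is regular, meaning $\sup_{E>\lambda_+}\|M(E)\|\lesssim1$; or*
- *(b) each of $C(0),\dots,C(Th)$ is a multiple of $I$.*

*Then $\varsigma N^{2/3}(\lambda_1-\lambda_+)$ converges in law to the GOE Tracy–Widom distribution $F_1$. The deterministic scale $\varsigma\asymp1$ is given by (16) in case (a) and by (4) in case (b).*

*(Proof: Appendices A–D.)*

Regularity in (a) excludes a spike at the edge. It holds for products of identical blocks of fixed dimension, and for Gaussians whose largest variance has multiplicity $\gtrsim d$ (Appendix D.2).

**The isotropic case.** In case (b), write $C(|i-j|h)=(R_0)_{ij}I$, and let $\theta_1\ge\dots\ge\theta_k$ be the eigenvalues of $R_0K$. For $0<s<1/(\gamma\theta_1)$ set
$$\Phi(s)=\frac1s+\sum_j\frac{\theta_j}{1-\gamma\theta_js}.$$
This function has a unique critical point $s_*$, its minimum, and (Appendix D.1)
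$$\lambda_+=\Phi(s_*),\qquad \varsigma=\bigl(2\gamma^2/\Phi''(s_*)\bigr)^{1/3}.\tag{4}$$
With $M=-sI$, equation (1) reads $z=\Phi(s)$. For Gaussian $f$ and $T=1$, the $\theta_j$ are $(e^{-\tau/2}\pm1)/2$, and this is the Stieltjes cubic of [1].

## 5 DA: a valid floor and a detection threshold

For $0\le r<1$, let $\Phi_r$ be $\Phi$ with $\theta_{1,2}=(r\pm1)/2$, and put $\mathfrak e(r)=\min\Phi_r$. The floor of [1] at lag $\tau$ is $\mathfrak e(e^{-\tau/2})$.

**Corollary 1 (The Gaussian floor is the lowest).** *Let Assumption 1 hold with $\Sigma=I$ and $T=1$. Then*
$$\mathfrak e(e^{-\tau/2})+\tfrac12\bigl(\rho(\tau)-e^{-\tau/2}\bigr)\ \le\ \lambda_+\ \le\ \mathfrak e(e^{-\mu_2\tau}),$$
*and $\rho(\tau)\ge e^{-\tau/2}$, with equality only for Gaussian $f$. (Proof: Appendix E.1.)*

For a product of copies of a fixed non-Gaussian density, $\rho(\tau)$ does not depend on $d$. So $\lambda_1$ exceeds the Gaussian floor with high probability, even if the density is unimodal. In the other direction, [24, 25] and the upper bound show that the Gaussian formula evaluated at lag $\tau/C_{\rm KLS}$ bounds $\lambda_+$ for all isotropic log-concave $f$.

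**Corollary 2 (Detection threshold).** *Let Assumption 1 hold, and suppose that for a unit vector $v$,*
$$C(|i-j|h)=(R_0)_{ij}(I-vv^\top)+(R_1)_{ij}vv^\top .$$
*Suppose $\gamma,R_0,R_1$ converge, and use their limits to define $\Phi$, $s_*$ and $J(s)=\operatorname{tr}[R_1K(I-\gamma sR_0K)^{-1}]$.*

*If $J(s_*)\le\Phi(s_*)$, then almost surely $\lambda_1\to\Phi(s_*)$ and $\langle v_1,v\rangle\to0$. Otherwise $J=\Phi$ has a unique root $s_1\in(0,s_*)$, and almost surely*
$$\lambda_1\to\Phi(s_1),\qquad \langle v_1,v\rangle^2\to\frac{|\Phi'(s_1)|}{|\Phi'(s_1)|+J'(s_1)} .$$
*(Proof: Appendix E.2.)*

This transition, of the type found in [26], covers one bimodal coordinate planted among i.i.d. unimodal ones and then rotated. For example, take $T=1$, unit variances, and autocorrelation $r>0$ along $v$. In the limit $R_0\to I$ of a decorrelated background, the condition for detection becomes
$$r^2>\gamma\,\frac{\sqrt{1+4\gamma}+1}{\sqrt{1+4\gamma}+3}.\tag{5}$$

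## 6 Discussion

The spectrum of the lagged autocovariance is universal once the population autocovariances are fixed. Fixing the covariance of $f$ alone is not enough, because the relaxation rates depend on the shape of $f$.

**Scope and limitations.** The number of observations per trajectory is fixed, and the diffusion is exact and stationary. We center at the population mean, as in [1, Theorem 2]. Parts (i) and (ii) use only (H), so they also apply to Lipschitz features of the trajectories with nondegenerate covariance. When anisotropy and overlapping pairs occur together, we prove (i) and (ii) but not the Tracy–Widom limit.

**Future directions.** That remaining case, a single long trajectory, and fluctuations at the threshold of Corollary 2 are natural next problems.

## Appendix A: Trajectories and the Deterministic Equation

This appendix proves Lemma 1, constructs $M$, and proves the edge formula (3).

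### A.1 Proof of Lemma 1

Let $\mathsf P_t$ be the semigroup of the diffusion. By the Bakry–Émery criterion [27, Theorem 4.7.2], the Hessian bound gives
$$|\nabla\mathsf P_h\varphi|^2\le e^{\kappa h}\mathsf P_h|\nabla\varphi|^2,\qquad \mathsf P_h\varphi^2-(\mathsf P_h\varphi)^2\le he^{\kappa h}\mathsf P_h|\nabla\varphi|^2 .$$
Let $\bar F$ be the conditional expectation of $F(Y)$ given the first $T$ columns. The second inequality gives $\operatorname{Var}F\le he^{\kappa h}\mathbb E|\nabla F|^2+\operatorname{Var}\bar F$. The first, with Cauchy–Schwarz, gives $\mathbb E|\nabla\bar F|^2\le(1+e^{\kappa h})\mathbb E|\nabla F|^2$. Induction on $T$, starting from the spectral gap, proves the Poincaré inequality. Applied to linear $F$, it gives the upper bound on the covariance.

For the lower bound, recall that $(q^{|i-j|})_{ij}\succeq\frac{1-q}{1+q}I$ for $0\le q<1$. On centered functions, $\mathsf P_h$ has spectrum in $[0,e^{-\mu_2h}]$. With $\varphi_i(x)=a_i^\top x$, the spectral theorem gives
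$$\operatorname{Var}\sum_ia_i^\top X_{ih}=\sum_{i,j}\langle\varphi_i,\mathsf P_h^{|i-j|}\varphi_j\rangle\ge\tanh(\mu_2h/2)\sum_ia_i^\top\Sigma a_i.\qquad\square$$

### A.2 The general model and basic estimates

Through Appendix C we treat the more general matrix
$$S=A_0+\frac1N\sum_nY_nKY_n^\top .$$
Here $d\asymp N$, the deterministic matrix $A_0$ is real symmetric with $\|A_0\|\lesssim1$, and $K\ne0$ is a fixed real symmetric matrix. The $Y_n$ are independent, centered, have a common covariance, and satisfy (H). In (1) we replace $z$ by $z-A_0$, and in (3) we add $A_0$ to $P^{-1}$.

The maps $\Gamma,\Lambda$ are completely positive, and $\operatorname{tr}A\Lambda(B)=N\operatorname{tr}B\Gamma(A)$. By (H), $\|\Gamma(A)\|\lesssim\|A\|_1/N$, $\|\Lambda(B)\|\lesssim\|B\|$, and
$$\Gamma(A)\asymp N^{-1}(\operatorname{tr}A)I,\qquad\Lambda(B)\asymp(\operatorname{tr}B)I\qquad\text{for }A,B\succeq0.\tag{6}$$
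A Poincaré inequality implies $\|F-\mathbb EF\|_{L^p}\lesssim_p\||\nabla F|\|_{L^p}$ for $p\ge2$. Applying this to a quadratic form, and then to the norm of its gradient, gives
$$\bigl\|N^{-1}Y^\top AY-\Gamma(A)\bigr\|_{L^p}\lesssim_p\|A\|_F/N.\tag{7}$$

If $\operatorname{Im}g\succ0$, then $I+gK$ is invertible. Indeed, a null vector $y$ satisfies $y^*Ky+(Ky)^*g(Ky)=0$, so $Ky=0$ and hence $y=0$. With $B=\mathfrak b(g)$, the resolvent identity gives
$$\operatorname{Im}B=B^*(\operatorname{Im}g)B=B(\operatorname{Im}g)B^*,\qquad \mathfrak b(g+e)=B+Be(I-Be)^{-1}B\quad(\|Be\|<1).\tag{8}$$

For any solution $M$ of (1) at $z=E+i\eta$ with $\operatorname{Im}M\succ0$, write
$$g=\Gamma(M),\quad B=\mathfrak b(g),\quad W=\Lambda(B),\quad \beta=\|B\|,\quad \omega=\frac{\operatorname{Im}\operatorname{tr}M}N,\quad w=\|\operatorname{Im}W\|.$$
Thus $\mathcal N=N\eta\omega$.

**Lemma 2 (A priori bounds).** *We have $\operatorname{Im}g\asymp\omega I$, $\operatorname{Im}W\asymp wI$ and $w\asymp\beta^2\omega$. Also*
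$$\beta\|M\|_F\lesssim\sqrt N,\qquad \beta\omega\lesssim\beta\|g\|\lesssim1,\qquad\beta\lesssim1 .$$

*Proof.* The first three claims follow from (6) and (8). Taking the trace of $\operatorname{Im}M=M^*(\eta+\operatorname{Im}W)M$ gives $N\omega\gtrsim\beta^2\omega\|M\|_F^2$. Next, $\omega\lesssim\|g\|\lesssim\|M\|_F/\sqrt N$. Finally, $B=-K-KgB$. $\square$

### A.3 Construction of $M$

Iterate the right side of (1), starting from $-I/z$. The iterates are complex symmetric and holomorphic on $\mathbb C^+$, with positive imaginary part and norm at most $1/\eta$. For $|z|$ above a large constant, the iteration is a contraction on a small ball about $0$. Its fixed point there is $-I/z+O(|z|^{-2})$ and is real for real $z$.

By Vitali's theorem the iterates converge on $\mathbb C^+$. The limit therefore has a representation $M(z)=\int(x-z)^{-1}d\Omega(x)$, where $\Omega$ is a positive matrix measure of total mass $I$ with uniformly bounded support. Hence $\operatorname{Im}M\succ0$, (1) holds, and $\mu=\operatorname{tr}\Omega/d$. Any other holomorphic solution with positive imaginary part has norm at most $1/\eta$. It agrees with $M$ for large $\eta$, and so everywhere.

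We will use that $\mathcal N$ increases in $\eta$, that $\mathcal N/\eta^2$ decreases in $\eta$, and that $\mathcal N\gtrsim N\eta^2$ for bounded $z$.

### A.4 Proof of the edge formula (3)

Call $P$ *feasible* if $P\succ0$ and $\Gamma(P)^{-1}\succ K$. Write
$$\mathcal R(A)=-\Lambda(\mathfrak b(-\Gamma(A)))=\Lambda\bigl(K+K(\Gamma(A)^{-1}-K)^{-1}K\bigr).$$

Let $P$ be feasible, with value $E=\lambda_{\max}(P^{-1}+A_0+\mathcal R(P))$. Let $\mathcal D$ be the set of invertible $A$ with $\operatorname{Re}A^{-1}\succeq P^{-1}$. Such $A$ have $\operatorname{Re}A\succ0$ and $\|A\|\le\|P\|$. By Schur complements, the defining inequality is equivalent to
$$\begin{pmatrix}P&A\\A^*&\operatorname{Re}A\end{pmatrix}\succeq0.$$
Complete positivity then gives $\operatorname{Re}\Gamma(A)^{-1}\succeq\Gamma(P)^{-1}$. Since $\operatorname{Re}Q^{-1}\preceq(\operatorname{Re}Q)^{-1}$ whenever $\operatorname{Re}Q\succ0$, we get $\operatorname{Re}\mathcal R(A)\preceq\mathcal R(P)$.

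So for $\operatorname{Re}z>E$, the map $A\mapsto(z-A_0-\mathcal R(A))^{-1}$ preserves $\mathcal D$. Its iterates from $P$ are bounded and holomorphic on this half-plane, are Hermitian for real $z$, and tend to $-M(z)$ for large $|z|$. By Vitali's theorem, $M$ extends across $(E,\infty)$ with Hermitian values. Hence $\lambda_+\le E$.

Conversely, for $E>\lambda_+$ take $P=-M(E)\succ0$. By Lemma 2, $(I+Kg)^{-1}=I+Bg$ stays bounded as $z\to E$. Thus $\Gamma(P)^{-1}-K$ is invertible for every $E>\lambda_+$. It is positive for large $E$, hence for all such $E$. So $P$ is feasible, and by (1) its value is $E$. $\square$

## Appendix B: The Local Law

We prove Theorem 1(i) in three steps: a one-sample expansion, a stability estimate, and a summation. The argument applies to any solution of (1) at the given $z$ with $\operatorname{Im}M\succ0$ and $\mathcal N\ge N^\varepsilon$.

Let $S_n$ be $A_0$ plus the first $n$ summands of $S$, and define
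$$Z_n=z+\Bigl(1-\frac nN\Bigr)W,\qquad G_n=(S_n-Z_n)^{-1},\qquad \eta_n=\eta+\Bigl(1-\frac nN\Bigr)w,\qquad u_n=\frac w{N\eta_n}.$$
Then $G_0=M$ and $G_N=G$. Lemma 2 gives $w\lesssim1/\omega=N\eta/\mathcal N$. Therefore $u_n\lesssim1/\mathcal N$, $\eta_{n+1}=(1-u_n)\eta_n$, and $\sum_{n<N}u_n\le\log(\eta_0/\eta)\lesssim\log N$. Moreover,
$$\operatorname{Im}Z_n\gtrsim\eta_nI,\qquad \operatorname{Im}W\preceq\frac w{\eta_n}\operatorname{Im}Z_n,\qquad \operatorname{Im}G_n=G_n(\operatorname{Im}Z_n)G_n^*=G_n^*(\operatorname{Im}Z_n)G_n.\tag{9}$$

Put $\delta_n=\Gamma(G_n)-g$ and $B_n=\mathfrak b(\Gamma(G_n))$. We measure $k\times k$ matrices in the norm
$$|\delta|_g=\|(\operatorname{Im}g)^{-1/2}\delta\,(\operatorname{Im}g)^{-1/2}\|\asymp\|\delta\|/\omega .$$
Stop at the first $n$ with $|\delta_n|_g>\mathcal N^{-1/2}$. Before that time, $\operatorname{Im}\operatorname{tr}G_n\lesssim N\omega$ by (6). With $\psi=(\omega/(N\eta_n))^{1/2}$, (9) and Lemma 2 give
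$$\|G_n\|\lesssim1/\eta_n,\qquad\|G_n\|_F\lesssim N\psi,\qquad\beta^2\psi^2\asymp u_n .$$

### B.1 Step 1: adding one trajectory

**Lemma 3 (One-sample expansion).** *For deterministic $A$, put $\tilde A=G_nAG_n$ and $\sigma_n=\frac\beta N(\|\tilde A\|_F+\beta\psi\|\tilde A\|_1)$. Before the stopping time,*
$$\operatorname{tr}A(G_{n+1}-G_n)=\operatorname{tr}[(B_n-B)\Gamma(\tilde A)]+\xi_n+r_n .$$
*Conditionally on $Y_1,\dots,Y_n$, we have $\mathbb E\xi_n=0$, $\|\xi_n\|_{L^p}\lesssim_p\sigma_n$ and $r_n\prec\sqrt{u_n}\,\sigma_n$.*

*Proof.* Let $H=(S_n-Z_{n+1})^{-1}$, so that
$$H=G_n(I-WH/N)=(I-HW/N)G_n .$$
Here $\|W\|\|H\|/N\lesssim\beta/(N\eta)\lesssim1/\mathcal N$, and so $\|H\|_F\lesssim N\psi$. Expanding gives
$$\operatorname{tr}A(H-G_n)=-\operatorname{tr}B\Gamma(\tilde A)+O(\beta^2\psi\|\tilde A\|_F/N),$$
$$\Gamma(H)=\Gamma(G_n)+O(\beta\psi^2),\qquad \Gamma(HAH)=\Gamma(\tilde A)+O(\beta\psi\|\tilde A\|_F/N).$$
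The Frobenius and trace norms of $HAH$ are at most a constant times those of $\tilde A$.

With $Y=Y_{n+1}$, set
$$e=N^{-1}Y^\top HY-\Gamma(H),\qquad e'=N^{-1}Y^\top HAHY-\Gamma(HAH).$$
These are conditionally centered. By (7), their conditional $L^p$ norms are $O(\psi)$ and $O(\|\tilde A\|_F/N)$. Woodbury's identity gives
$$\operatorname{tr}A(G_{n+1}-H)=\operatorname{tr}\bigl[\mathfrak b(\Gamma(H)+e)\,(\Gamma(HAH)+e')\bigr].$$
Let $B'=\mathfrak b(\Gamma(H))$. By (8), $\|B'\|\lesssim\beta$ and $B'=B_n+O(\beta^3\psi^2)$. With high probability, also $\mathfrak b(\Gamma(H)+e)=B'+B'eB'+O(\beta^3\|e\|^2)$. Take
$$\xi_n=\operatorname{tr}[B'eB'\,\Gamma(HAH)]+\operatorname{tr}[B'e'].$$
Each remaining error is $\prec(\beta^2\psi\|\tilde A\|_F+\beta^3\psi^2\|\tilde A\|_1)/N=\beta\psi\sigma_n$. $\square$

For $\|A\|\le1$ we have $\|\tilde A\|_F\le(\operatorname{tr}|G_n|^4)^{1/2}\lesssim N\psi/\eta_n$ and $\|\tilde A\|_1\lesssim N\omega/\eta_n$. Hence
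$$\sigma_n\lesssim\frac\beta N(\operatorname{tr}|G_n|^4)^{1/2}+\beta\omega\,\frac{\sqrt{u_n}}{\eta_n}\lesssim\frac{\sqrt{u_n}}{\eta_n}.\tag{10}$$
Use Burkholder's inequality for the stopped martingale, together with $\eta_j\ge\eta_n$ for $j\le n$ and $\sum u_j\lesssim\log N$. For all $n$ up to and including the stopping time, this gives
$$\sum_{j<n}(\xi_j+r_j)\prec1/\eta_n.\tag{11}$$

### B.2 Step 2: stability

Each entry of $\Gamma(G_n)$ equals $N^{-1}\operatorname{tr}AG_n$ for some $\|A\|\lesssim1$. So Lemma 3 and (11) give
$$\delta_n=\sum_{j<n}\frac1N\Gamma\bigl(G_j\Lambda(B_j-B)G_j\bigr)+O_\prec\Bigl(\frac1{N\eta_n}\Bigr).$$
By (8), $B_j-B=B\tilde\delta B$ with $|\tilde\delta|_g\le(1+O(\mathcal N^{-1/2}))|\delta_j|_g$. Write $\Gamma$ and $\Lambda$ as expectations over two independent copies of $Y$. Cauchy–Schwarz and (8) give, for $x,y\in\mathbb C^k$,
$$\bigl|x^*\Gamma(G_j\Lambda(B\tilde\delta B)G_j)y\bigr|^2\le|\tilde\delta|_g^2\cdot x^*\Gamma(G_j(\operatorname{Im}W)G_j^*)x\cdot y^*\Gamma(G_j^*(\operatorname{Im}W)G_j)y .$$
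By (9), both matrices on the right are at most
$$\frac w{\eta_j}\operatorname{Im}\Gamma(G_j)\preceq\frac w{\eta_j}(1+\mathcal N^{-1/2})\operatorname{Im}g.$$
Thus, for any fixed $\nu>0$ and with high probability,
$$|\delta_n|_g\le\sum_{j<n}\tilde u_j|\delta_j|_g+\frac{N^\nu}{N\omega\eta_n},\qquad\tilde u_j=(1+O(\mathcal N^{-1/2}))u_j .$$
The leading constant in $\tilde u_j$ is exactly one, so $\prod_{j<i<n}(1+\tilde u_i)\lesssim\eta_j/\eta_n$. The discrete Gronwall inequality yields $|\delta_n|_g\lesssim N^\nu\log N/(N\omega\eta_n)$.

For small $\nu$ this is $o(\mathcal N^{-1/2})$. So with high probability the process never stops, and
$$\|\delta_n\|\prec1/(N\eta_n)\qquad(0\le n\le N).\tag{12}$$

### B.3 Step 3: summation

For $\|A\|\le1$, the drift in Lemma 3 is $O(\beta^2\|\delta_n\|\omega/\eta_n)\prec u_n/\eta_n$. Together with (11),
$$\operatorname{tr}A(G_n-M)\prec1/\eta_n\qquad(0\le n\le N).\tag{13}$$

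For $A=xx^*$, put $m=x^*(\operatorname{Im}M)x$, and stop also when $|x^*(G_n-M)x|>m$. Before this time, (9) gives $\|\tilde A\|_F=\|\tilde A\|_1\lesssim m/\eta_n$. Hence $\sigma_n\lesssim m\sqrt{u_n/\mathcal N}$, and by (12) the drift is $\prec mu_n/\mathcal N$. Summing gives $x^*(G_n-M)x\prec m/\sqrt{\mathcal N}$, so with high probability this stop does not occur either.

Taking $n=N$ proves (2). For fixed $z$ we have $\mathcal N\asymp N$, so Borel–Cantelli gives the weak convergence. $\square$

**Remark 1 (One trajectory removed).** The bounds (2) also hold for $H=(S_{N-1}-z)^{-1}$. Indeed, $H-G_{N-1}=-G_{N-1}W(I-HW/N)G_{N-1}/N$. By (9), this has trace norm $O(\beta\omega/\eta)=O(1/\eta)$, and its quadratic form at $x$ is $O(m/\mathcal N)$.

## Appendix C: Location of the Eigenvalues

This appendix completes Theorem 1(ii). We first improve the local law away from the support, and then bound $\lambda_1$ from below.

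### C.1 No outliers

**Proposition 1 (Empty gaps).** *Let $\Delta=\operatorname{dist}(E,\operatorname{supp}\mu)>0$ and suppose $\mathcal N(E+i\Delta)\ge N^\varepsilon$. With high probability, $S$ has no eigenvalue within $N^{-\varepsilon/4}\Delta$ of $E$.*

*Proof.* Put $t=N^{-\varepsilon/8}$ and fix an integer $j\ge1$. Take $\eta=jt^2\Delta$, $\eta'=t\Delta$ and $\vartheta=\eta/\eta'\asymp t$. Primes mark quantities at $E+i\eta'$. At both points, $\mathcal N\ge t^4N^\varepsilon=t^{-4}$.

Since $\mu$ has no mass within $\Delta$ of $E$,
$$\vartheta\omega'\le\omega\le(1+t^2)\vartheta\omega' .$$
The function $W$ is holomorphic on $\mathbb C^+$, with $0\preceq\operatorname{Im}W\lesssim\omega I$ by Lemma 2. So the measure in its Nevanlinna representation also vanishes on $(E-\Delta,E+\Delta)$, which gives $w\asymp\vartheta w'$. Consequently
$$\eta_n\asymp t\eta_n',\qquad\beta\asymp\beta',\qquad\beta\omega\lesssim t\beta'\omega'\lesssim t .$$

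Each $G_n$ is holomorphic in $z$ with positive imaginary part, so $\operatorname{Im}G_n(E+iy)/y$ decreases in $y$. Thus $D=\operatorname{Im}G_n-\vartheta\operatorname{Im}G_n'\succeq0$. By (13), $\operatorname{tr}D\prec t^2N\omega+1/\eta\lesssim t^2N\omega$. Therefore
$$\operatorname{tr}(\operatorname{Im}G_n)^2\le\|G_n\|\operatorname{tr}D+\vartheta\|G_n'\|\operatorname{tr}\operatorname{Im}G_n\prec t^2N\omega/\eta_n .$$
By (9), $\operatorname{tr}|G_n|^4\prec t^2N\omega/\eta_n^3$.

Both terms in (10) have now gained a factor $t$. Repeat Appendix B, stopping also if the last bound fails by a factor $N^\nu$, where $\nu>0$ is arbitrarily small. The estimates (11)–(13) are linear in the bound on $\sigma_n$, so
$$\operatorname{tr}(G-M)\prec t/\eta .\tag{14}$$

Now put $y=t^2\Delta$, fix an integer $q\ge4/\varepsilon$, and let
$$F(x)=\prod_{j=1}^q\Bigl(1+\frac{(x-E)^2}{j^2y^2}\Bigr)^{-1}.$$
By partial fractions, $F(x)=\sum_jc_j\,y\operatorname{Im}(x-E-ijy)^{-1}$, with coefficients depending only on $q$. So (14) gives $\operatorname{tr}F(S)=d\int F\,d\mu+O_\prec(t)$. On $\operatorname{supp}\mu$ we have $F\lesssim t^{4q}\le N^{-2}$. Hence $\operatorname{tr}F(S)=o(1)$ with high probability, whereas $F\ge2^{-q}$ on $[E-y,E+y]$. $\square$

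Because $\operatorname{supp}\mu$ is bounded, $\mathcal N(E+i\Delta)\gtrsim N\min(\Delta^2,1)$. Also $\|S\|\prec N$ by (7). Apply Proposition 1, with small $\varepsilon$, at those points of a grid of mesh $1/N$ in $[-N^2,N^2]$ where $\Delta\ge N^{-1/2+\varepsilon}$. This gives $\max_j\operatorname{dist}(\lambda_j,\operatorname{supp}\mu)\prec N^{-1/2}$.

### C.2 The top eigenvalue reaches the edge

Let $\Delta=N^{-1/2+\varepsilon}$ with $\varepsilon$ small. Suppose that, for some $D$ and infinitely many $N$, the event $\lambda_1\le\lambda_+-4\Delta$ has probability at least $N^{-D}$. We construct a feasible $P$ that contradicts (3).

Choose $E_0\in(\lambda_+-3\Delta,\lambda_+-2\Delta)$ that is not an atom of $\mu$, and $y_0$ with $\mathcal N(E_0+iy_0)=N^\varepsilon$. Then $y_0\lesssim N^{-1/2+\varepsilon/2}$. Let $z=E+i\eta$ move from $E_0+iy_0$ up to height $N^{-1/2+2\varepsilon/3}$, and then right until $E$ is a large constant. Along this path, $\mathcal N\ge N^\varepsilon$ and $t:=\eta/\Delta=o(1)$.

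On the assumed event, $\operatorname{Im}G\preceq-t\operatorname{Re}G$. For each $z$ and $x$, this event meets the event on which (2) holds. We obtain the deterministic inequality
$$\operatorname{Im}M\preceq2tP_0,\qquad P_0:=-\operatorname{Re}M .$$
By (6), $\omega\lesssim t\|g\|$, so $\beta\omega\lesssim t$ by Lemma 2. Define
$$P=(-\operatorname{Re}M^{-1})^{-1}=P_0+(\operatorname{Im}M)P_0^{-1}(\operatorname{Im}M).$$
Then $0\preceq P-P_0\preceq2t\operatorname{Im}M$, so $-\Gamma(P)=g-i\operatorname{Im}g+O(t\omega)$. By (8), $I-\Gamma(P)K$ is invertible and
$$\mathfrak b(-\Gamma(P))=B-iB(\operatorname{Im}g)B+O(t\omega)=\operatorname{Re}B+O(t\omega).$$
Here we used $\beta\lesssim1$, $\beta^3\omega^2\lesssim t\omega$, and $B(\operatorname{Im}g)B=\operatorname{Im}B+O(\beta^3\omega^2)$.

At the right end of the path, $P$ is small and hence feasible. By continuity and the invertibility just shown, it is feasible along the whole path. The real part of (1) gives
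$$P^{-1}+A_0+\mathcal R(P)=E\,I+O(t\omega).$$
At the start of the path, $t\omega=N^{\varepsilon-1}/\Delta=N^{-1/2}$. So (3) gives $\lambda_+\le E_0+O(N^{-1/2})$, a contradiction. $\square$

## Appendix D: Tracy–Widom Fluctuations

We first prove Theorem 1(iii) when $Y$ is replaced by a Gaussian matrix with the same covariance, and then compare the two models. In both cases (a) and (b) we also establish a square-root property. For some $c>0$ and a real symmetric $M_*$ with $\|M_*\|\lesssim1$,
$$\|M(z)-M_*\|\lesssim|z-\lambda_+|^{1/2}\quad(|z-\lambda_+|\le 2c),\qquad \omega(\lambda_++y+iy)\gtrsim\sqrt y\quad(0<y\le c).\tag{15}$$

We use the following case of the main theorem of [7], combined with its no-outlier theorem.

**Theorem (Fan–Johnstone).** *Let $\Xi$ be $p\times n$ with i.i.d. Gaussian entries of mean $0$ and variance $1/n$, where $p\asymp n$. Let $\mathsf T$ be deterministic and symmetric, with bounded eigenvalues $t_1\ge\dots\ge t_p$ and $t_1>0$. Let $\hat a$ minimize*
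$$\phi_{\mathsf T}(a)=\frac1a+\frac1n\sum_j\frac{t_j}{1-at_j}$$
*on $(0,1/t_1)$. Suppose $\hat a\lesssim1$, $1/t_1-\hat a\gtrsim1$ and $\phi_{\mathsf T}''(\hat a)\gtrsim1$. Then the distribution function of*
$$(2/\phi_{\mathsf T}''(\hat a))^{1/3}n^{2/3}\bigl(\lambda_{\max}(\Xi^\top\mathsf T\Xi)-\phi_{\mathsf T}(\hat a)\bigr)$$
*tends to $F_1$, uniformly over such $\mathsf T$.*

### D.1 Step 1: the Gaussian model in case (b)

Since $R_0\asymp I$ and $K$ has a positive eigenvalue, $\theta_1\asymp1$. The function
$$s^2\Phi'(s)=-1+\gamma\sum_j\Bigl(\frac{\theta_js}{1-\gamma\theta_js}\Bigr)^2$$
increases from $-1$ to $\infty$, with derivative $2\gamma s\sum_j\theta_j^2(1-\gamma\theta_js)^{-3}$. So $s_*$ is unique, and $s_*$, $1-\gamma\theta_1s_*$ and $\Phi''(s_*)$ are all $\asymp1$.

The construction of $M$ preserves scalar matrices. For $E>\lambda_+$, Appendix A.4 gives $M(E)=-s(E)I$ with $s(E)I$ feasible and $\Phi(s(E))=E$. Together with (3) at $P=s_*I$, this gives $\lambda_+=\Phi(s_*)$. Inverting $\Phi$ near its nondegenerate minimum gives (15).

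For Gaussian $Y$, the matrix $S$ has the law of $\Xi^\top\mathsf T\Xi$ with $p=kN$ and $n=d$. Here $\mathsf T$ has the eigenvalues $\gamma\theta_j$, each repeated $N$ times. Then $\phi_{\mathsf T}=\Phi$, and the Fan–Johnstone theorem gives the limit with the scale (4).

### D.2 Step 2: the Gaussian model in case (a)

Use the columns $U=(X_0+X_\tau)/2$ and $V=(X_0-X_\tau)/2$. They are uncorrelated, with covariances $\Sigma_\pm=(\Sigma\pm C(\tau))/2\asymp I$, and $K$ becomes $\operatorname{diag}(1,-1)$. Thus $S=S_+-S_-$ is a difference of sample covariance matrices. With $P=-M$, equation (1) reads
$$P=(z-a\Sigma_++b\Sigma_-)^{-1},\qquad\frac1a=1-\frac{\operatorname{tr}\Sigma_+P}N,\qquad\frac1b=1+\frac{\operatorname{tr}\Sigma_-P}N .$$

**Examples of regularity.** For real $E>\lambda_+$, feasibility gives $a\ge1\ge b>0$, so $\|P\|_F^2\lesssim N$ by Lemma 2. Regularity therefore holds if the top eigenvalue of $P$ has multiplicity $\gtrsim d$. This is clear for identical blocks. For Gaussian $f$, the eigenvalue of $a\Sigma_+-b\Sigma_-$ along an axis of variance $v$ is $\frac v2[a-b+(a+b)e^{-\tau/(2v)}]$, which increases in $v$. This proves the claims following Theorem 1.

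**Eliminating $b$.** Under (a), the quantities $a,b,P$ have monotone limits $a_*,b_*\asymp1$ and $P_*\asymp I$ as $E\downarrow\lambda_+$. Put $\Sigma_0=I$ and $t_{ij}=N^{-1}\operatorname{tr}\Sigma_iP\Sigma_jP$, which is $\asymp1$ near the edge. Since $P'(E)$ is negative definite, the last two equations give $-a'\asymp b'>0$. Differentiating the third gives
$$(b^{-2}-t_{--})\,b'=t_{-0}-a't_{-+}.$$
So $b^{-2}-t_{--}\gtrsim1$, including at the edge.

By the implicit function theorem, the third equation determines a bounded holomorphic function $b(a,z)$ on a polydisc of radius $\gtrsim1$ about $(a_*,\lambda_+)$. Define
$$Q(a,z)=(z-a\Sigma_++b(a,z)\Sigma_-)^{-1},\qquad\phi(a,z)=\frac1a+\frac{\operatorname{tr}\Sigma_+Q(a,z)}N .$$
The remaining equation is $\phi=1$. At the center,
$$b_z=\frac{t_{-0}}{b^{-2}-t_{--}}\asymp1,\qquad-\phi_z=t_{+0}+b_zt_{+-}\asymp1 .$$
Also $\phi_a=0$ there. Otherwise we could solve $\phi=1$ for $a$ and continue $M$ across $\lambda_+$ with real values, contradicting $\lambda_+\in\operatorname{supp}\mu$.

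**The auxiliary matrix $a\Sigma_+-S_-$.** For real $a$, this is the model of Appendix A.2 with $(A_0,Y,K)=(a\Sigma_+,V,-1)$, and $-Q(a,z)$ solves its equation. Shrink the polydisc so that $\operatorname{Re}b_z>0$ throughout and $Q\succ0$ at real points. Then $\operatorname{Im}(-Q)\succ0$ for real $a$ and $\operatorname{Im}z>0$.

At real points, $Q(a,E)$ is feasible for the auxiliary model and has value $E$. Apply (3) and Appendix C.1 at $(a,E)=(a_*+2c,\lambda_+-3c)$, for small $c>0$. With high probability,
$$a\Sigma_+-S_-\preceq(\lambda_+-2c)I\qquad\text{for all }a\le a_*+2c .$$
On this event, the function
$$\hat\phi(a,z)=\frac1a+\frac1N\operatorname{tr}\Sigma_+(z+S_--a\Sigma_+)^{-1}$$
is bounded and holomorphic on the polydisc of radius $c$.

For real $a$, put $\chi=\hat\phi-\phi$ and $y=N^{-1/5}$. Appendix B gives $\chi\prec N^{-4/5}$ at $E+iy$ and $E+2iy$. Since $\chi$ is real on the real axis,
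$$\chi(E)=\tfrac43\operatorname{Re}\chi(E+iy)-\tfrac13\operatorname{Re}\chi(E+2iy)+O(y^4).$$
Using a net, we get $|\hat\phi-\phi|\le N^{-3/4}$ on a fixed real square about the center, with high probability. By normal families, the derivatives of $\hat\phi-\phi$ are then $o(1)$ near the center.

Jensen's inequality gives $\lambda_+\ge\int x\,d\mu=\rho(\tau)\ge e^{-\tau/2}$ (see Appendix E.1). For $E$ near $\lambda_+$ we may therefore set
$$\mathsf T=\Sigma_+^{1/2}(E+S_-)^{-1}\Sigma_+^{1/2}\succ0.$$
Then $\hat\phi(\cdot,E)=\phi_{\mathsf T}$ with $n=N$, and $1/t_1\ge a_*+2c$. In particular $\hat\phi_{aa}\ge2a^{-3}$, so $\phi_{aa}\asymp1$ at the center.

**The square root.** Put $z=\lambda_++\zeta^2$ and $a=a_*+\zeta\alpha$. The equation $\phi=1$ becomes $\phi_z+\frac12\phi_{aa}\alpha^2+O(\zeta)=0$. Its two solutions are holomorphic on a disc of fixed radius, and by Rouché's theorem they give all roots $a$ near $a_*$. Since $a(E)<a_*$ for $E>\lambda_+$,
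$$a=a_*-(2|\phi_z|/\phi_{aa})^{1/2}\zeta+O(\zeta^2).$$
As $M=-Q(a,z)$ and $N^{-1}\operatorname{tr}\Sigma_+M=1/a-1$, this proves (15).

**Conditioning.** In the Gaussian model, $U$ and $V$ are independent. Write $S_+=\Sigma_+^{1/2}\Xi\Xi^\top\Sigma_+^{1/2}$. Then $\lambda_1\le E$ exactly when $\lambda_{\max}(\Xi^\top\mathsf T\Xi)\le1$.

Take $E=\lambda_++xN^{-2/3}$ with $x$ fixed. By convexity of $\phi_{\mathsf T}$ and the estimates above, with high probability $\hat a=a_*+o(1)$ and
$$\phi_{\mathsf T}(\hat a)=1-|\phi_z|xN^{-2/3}+O(N^{-3/4}).$$
Apply the Fan–Johnstone theorem conditionally on $S_-$. It gives $\mathbb P(\lambda_1\le E)=F_1(\varsigma x)+o(1)$, where
$$\varsigma=|\phi_z|\,(2/\phi_{aa})^{1/3},\qquad\text{evaluated at }(a_*,\lambda_+).\tag{16}$$

### D.3 Step 3: cumulants of a trajectory

**Lemma 4 (Moment tensors).** *Let $y=\operatorname{vec}Y$ satisfy (H), and let $y_0$ be centered Gaussian with the same covariance. For $m=2,3$,*
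$$\|\mathbb Ey^{\otimes2m}-\mathbb Ey_0^{\otimes2m}\|_F\lesssim N^{(m-1)/2}.$$

*Proof.* Define the Appell tensors $\mathsf A_j(y)=\nabla_t^j\bigl(e^{t\cdot y}/\mathbb Ee^{t\cdot y}\bigr)\big|_{t=0}$. They have mean zero for $j\ge1$. For a symmetric tensor $\mathsf U$,
$$\partial_{y_i}\langle\mathsf U,\mathsf A_j\rangle=j\langle\mathsf U(i,\cdot),\mathsf A_{j-1}\rangle .$$
Iterating the Poincaré inequality gives $\mathbb E\langle\mathsf U,\mathsf A_j\rangle^2\lesssim_j\|\mathsf U\|_F^2$.

The cumulant tensors satisfy $\mathsf K_{j+1}(i,\cdot)=\mathbb E[y_i\mathsf A_j]$. Taking $\mathsf U=\mathsf K_{j+1}(i,\cdot)$ and using Cauchy–Schwarz gives $\|\mathsf K_{j+1}(i,\cdot)\|_F\lesssim1$. Thus $\|\mathsf K_{j+1}\|_F\lesssim\sqrt N$. In the moment–cumulant formula, pairings cancel and singletons vanish. Every remaining partition of $2m$ points has at most $m-1$ blocks. $\square$

### D.4 Step 4: replacing trajectories by Gaussian matrices

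Replace the $Y_n$ by their Gaussian versions one at a time. Every intermediate model satisfies (H) and has the same $M$. Fix a small $\varepsilon>0$ and put
$$L=N^{-2/3+\varepsilon},\qquad l=N^{-2/3-\varepsilon},\qquad\eta=N^{-2/3-5\varepsilon}.$$
For $|x-\lambda_+|\le2L$ and $L\le y\le c$, (15) and Harnack's inequality give
$$\mathcal N(x+iy)\asymp Ny^{3/2},\qquad\|\operatorname{Im}M(x+iy)\|\lesssim\sqrt y .\tag{17}$$
By (15) and Proposition 1 on a grid, $\lambda_1\le\lambda_++L$ with high probability.

**Smoothing.** Let $E_1=\lambda_++2L$ and
$$\mathcal X(E)=\frac1\pi\int_E^{E_1}\operatorname{Im}\operatorname{tr}G(x+i\eta)\,dx .$$
Take $|E-\lambda_+|\le L/2$. If $E<\lambda_1\le\lambda_++L$, that eigenvalue alone gives $\mathcal X(E-l)\ge1-o(1)$. If $\lambda_1\le E$, then for $x\ge E+l$,
$$\operatorname{Im}\operatorname{tr}G(x+i\eta)\le\frac{2\eta L}{l^2}\operatorname{Im}\operatorname{tr}G(x+iL).$$
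In that case (2) and (17) give $\mathcal X(E+l)\prec N\eta L^{5/2}l^{-2}=N^{-\varepsilon/2}$.

Choose a smooth nonincreasing $F$ equal to $1$ below $1/3$ and to $0$ above $2/3$. Then
$$\mathbb EF(\mathcal X(E-l))-o(1)\le\mathbb P(\lambda_1\le E)\le\mathbb EF(\mathcal X(E+l))+o(1).$$
Since $l=o(N^{-2/3})$, it suffices to show that each replacement changes $\mathbb EF(\mathcal X(E))$ by $o(1/N)$, uniformly for $|E-\lambda_+|\le L$. From here on, $\prec$ absorbs factors $N^{O(\varepsilon)}$. All variables below have polynomially bounded moments, so exceptional events are negligible in expectations.

**Resolvent bounds.** Let $Y$ be the trajectory being replaced, and $H$ the resolvent with $Y$ removed. For $z=x+i\eta$ with $|x-\lambda_+|\le2L$, put $D=H(z)-M_*$. For real $\lambda$,
$$\Bigl|\frac1{\lambda-z}-\frac1{\lambda-x-iL}\Bigr|\le\frac L\eta\operatorname{Im}\frac1{\lambda-x-iL}.$$
With Remark 1, (15) and (17), this gives $v^\top Dv\prec N^{-1/3}$ for each real unit vector $v$. Since $D$ is complex symmetric, spectral decomposition gives
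$$\operatorname{tr}AD\prec N^{-1/3}\|A\|_1\qquad\text{for real }A\text{ independent of }H.\tag{18}$$

Let $D'$ be an independent copy of $D$. We claim that
$$\operatorname{tr}(\operatorname{Im}D\operatorname{Im}D')\prec N^{1/3},\qquad\operatorname{tr}(\operatorname{Re}D\operatorname{Re}D')\prec N^{7/12}.\tag{19}$$
The first bound follows from (18), because $\|\operatorname{Im}D\|_1=\operatorname{Im}\operatorname{tr}D\prec N^{2/3}$. For the second, note that for $N^{-1/3}\le y\le c$,
$$\|H(z)-H(x+iy)\|_1\le\int_\eta^y\operatorname{Im}\operatorname{tr}H(x+is)\,\frac{ds}s\prec N\sqrt y .$$
Taking $y=c$ gives $\|D\|_1\prec N$. Now write $D=D_a+D_b$ with $D_b=(H-M)(x+iN^{-1/3})$. The last display and (15) give $\|D_a\|_1\prec N^{5/6}$. Remark 1 and (17) give $v^\top D_bv\prec N^{-5/12}$. Split $D'$ in this way. Conditioning on $D'$ for its first part, and on $D$ for its second, bounds the trace by $N^{-1/3}N^{5/6}+N\cdot N^{-5/12}$. This proves (19).

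**Expansion.** Put $g_*=\Gamma(M_*)$ and
$$e_0=N^{-1}Y^\top M_*Y-g_*,\qquad e_1(z)=N^{-1}Y^\top D(z)Y.$$
By (7) and (18), $\|e_0\|\prec N^{-1/2}$ and $\|e_1\|\prec N^{-1/3}$. The latter holds simultaneously along the integration segment, by a net. The matrices $e_0$, $B_*=\mathfrak b(g_*)$ and $\hat B=\mathfrak b(g_*+e_0)$ are real. By Lemma 2 and (8), $\|B_*\|\lesssim1$ and $\hat B=B_*+B_*e_0B_*+O_\prec(N^{-1})$.

Let $\mathcal X^0$ denote $\mathcal X$ with $Y$ removed. The determinant lemma gives $\operatorname{tr}(G-H)=-\partial_z\log\det(I-\hat Be_1(z))$. Therefore
$$\mathcal X-\mathcal X^0=\frac1\pi\sum_{m=1}^3\frac1m\operatorname{Im}\operatorname{tr}(\hat Be_1(z))^m\Big|_{z=E+i\eta}^{z=E_1+i\eta}+O_\prec(N^{-4/3}).$$
Expand $F$ to third order about $\mathcal X^0$. Up to $O_\prec(N^{-7/6})$, the difference $F(\mathcal X)-F(\mathcal X^0)$ is a sum of boundedly many monomials, with bounded coefficients independent of $Y$. There are four types.

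1. One entry of $\operatorname{Im}e_1$.
2. An entry of $e_0$ times an entry of $\operatorname{Im}e_1$.
3. An entry of $\operatorname{Im}e_1$ times an entry of $\operatorname{Re}e_1$ or $\operatorname{Im}e_1$.
4. Three entries of $\operatorname{Re}e_1$ or $\operatorname{Im}e_1$.

Type 1 has the same expectation before and after replacement, because the covariances agree.

For type 2, the expectation over $Y$ is $N^{-1}\operatorname{tr}(A\operatorname{Im}D)$ for a deterministic real $A$. Since $e_0$ is centered, (7) and Cauchy–Schwarz give $|\operatorname{tr}AA'|\lesssim N^{-1/2}\|A'\|_F$ for every $A'$. Hence $\|A\|_1\le\sqrt d\,\|A\|_F\lesssim1$. By (18), the term is $\prec N^{-4/3}$ in either model.

For types 3 and 4, with $m=2$ and $m=3$ respectively, the change in expectation has the form
$$N^{-m}\bigl\langle\mathsf V,\ \mathbb E[\varphi\,D_1\otimes\dots\otimes D_m]\bigr\rangle .$$
Here $\varphi$ is the bounded coefficient, $\mathsf V$ is a subtensor of the difference in Lemma 4, and each $D_j$ is $\operatorname{Re}D$ or $\operatorname{Im}D$ at an endpoint. Using an independent copy,
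$$\|\mathbb E[\varphi\,D_1\otimes\dots\otimes D_m]\|_F^2=\mathbb E\Bigl[\varphi\varphi'\prod_j\operatorname{tr}D_jD_j'\Bigr].$$
By Lemma 4 and (19), up to factors $N^{O(\varepsilon)}$, the two types contribute at most
$$N^{-2}N^{1/2}N^{(1/3+7/12)/2}=N^{-25/24},\qquad N^{-3}\,N\,N^{7/8}=N^{-9/8}.$$

Each replacement therefore costs $O(N^{-25/24+O(\varepsilon)})=o(1/N)$. With Steps 1 and 2, this proves Theorem 1(iii). $\square$

## Appendix E: Consequences for DA

This appendix derives the two corollaries from Theorem 1.

### E.1 Proof of Corollary 1

By the spectral theorem, $\rho(\tau)=\int e^{-x\tau}d\pi(x)$ for a probability measure $\pi$. Its mean is $d^{-1}\sum_i\frac12\mathbb E|\nabla x_i|^2=\frac12$, which uses only $\operatorname{tr}\Sigma=d$. Jensen's inequality gives $\rho(\tau)\ge e^{-\tau/2}$. Equality forces each coordinate to be an eigenfunction of the generator with rate $\frac12$, that is, $\nabla\log f(x)=-x$.

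Direct differentiation gives $\partial_r\Phi_r\ge\frac12$, and the domain of $\Phi_r$ shrinks as $r$ grows. So $\mathfrak e(r')-\mathfrak e(r)\ge(r'-r)/2$ for $r'\ge r$.

**Lower bound.** For $E>\lambda_+$, the matrix $P=-M(E)$ satisfies $P^{-1}=E-\frac{a-b}2-\frac{a+b}2C(\tau)$, in the notation of Appendix D.2. Thus $P$ is an increasing function of $C(\tau)$. Chebyshev's sum inequality gives
$$r:=\frac{\operatorname{tr}C(\tau)P}{\operatorname{tr}P}\ge\rho(\tau).$$
The identity $\operatorname{tr}P^{-1}P=d$ reads $E=\Phi_r(\operatorname{tr}P/d)$, and feasibility puts $\operatorname{tr}P/d$ in the domain of $\Phi_r$. Hence $E\ge\mathfrak e(r)\ge\mathfrak e(\rho(\tau))$. Let $E\downarrow\lambda_+$ and use the slope bound on $\mathfrak e$.

**Upper bound.** Put $r=e^{-\mu_2\tau}$, $c_\pm=(1\pm r)/2$ and $y=(r-\rho(\tau))/2\ge0$. Since $C(\tau)\preceq rI$, we have $\Sigma_+\preceq c_+I$ and $\Sigma_-\succeq c_-I$. Use $P=sI$ in (3), where $s$ minimizes $\Phi_r$:
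$$\lambda_+\le\frac1s+\frac{c_+}{1-\gamma s(c_+-y)}-\frac{c_-}{1+\gamma s(c_-+y)}.$$
Because $c_+\ge c_-$, the right side decreases in $y\in[0,c_+]$. At $y=0$ it equals $\mathfrak e(r)$. $\square$

### E.2 Proof of Corollary 2

Put $\lambda_*=\Phi(s_*)$. The compression of $S$ to $v^\perp$ satisfies (H) and has scalar autocovariances. By Theorem 1(ii) and (4), its top eigenvalue tends to $\lambda_*$. Interlacing gives, almost surely,
$$\limsup\lambda_2\le\lambda_*\le\liminf\lambda_1 .$$

The construction in Appendix A.3 gives $M=m_0(I-vv^\top)+m_1vv^\top$. For large $|z|$, $m_1$ contributes only $O(1/N)$ to $\Gamma(M)$. So $-m_0\to s(z)$, the branch of $\Phi^{-1}$ that vanishes at infinity, and $-m_1\to1/(z-J(s(z)))$. By (2), the spectral measure of $S$ at $v$ converges almost surely to the measure $\nu$ with
$$\int\frac{d\nu(x)}{z-x}=\frac1{z-J(s(z))}.$$
With $\tilde B=K(I-\gamma sR_0K)^{-1}$, we have $J'(s)=\gamma\operatorname{tr}R_1\tilde BR_0\tilde B>0$. Hence $J-\Phi$ increases strictly from $-\infty$ on $(0,s_*]$.

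If $J(s_*)>\Phi(s_*)$, the root $s_1$ exists and is unique. The measure $\nu$ has an atom at $\Phi(s_1)>\lambda_*$, of mass $(1-J'(s_1)/\Phi'(s_1))^{-1}$. Only $\lambda_1$ can carry this mass, which proves both limits.

If $J(s_*)\le\Phi(s_*)$, use $P=s_*(I-vv^\top)+\sqrt N\,vv^\top$ in (3). It is feasible for large $N$ and has value $\max(\lambda_*,J(s_*))+o(1)$. So $\lambda_1\to\lambda_*$. As $E\downarrow\lambda_*$,
$$E-J(s(E))\ge J(s_*)-J(s(E))\gtrsim\sqrt{E-\lambda_*}.$$
Thus $\nu(\{\lambda_*\})=0$, and weak convergence gives $\langle v_1,v\rangle\to0$. $\square$

Finally, in the example leading to (5), put $u=\gamma^2s^2/4$. Then $J(s)-\Phi(s)=r/(1-u)-1/s$. The equation $\Phi'(s_*)=0$ reads $(1-u)^2/s_*^2=\gamma(1+u)/2$, and its solution is $u=(\sqrt{1+4\gamma}-1)/(\sqrt{1+4\gamma}+3)$. Detection therefore occurs exactly when $r^2>\gamma(1+u)/2$, which is (5).
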